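\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of existence and consistency of the drift estimator in the model with two independent fractional Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mishura, Ralchenko and Shklyar on maximum likelihood estimation of $\theta$ in the model $X_t=\theta t+B^{H_1}_t+B^{H_2}_t$. The difficulty in this theorem is to show that an integral equation of the first kind with two power kernels has a square integrable solution. We do this by comparing the solution of a regularized equation with one test function. The argument needs no fractional calculus, explicit solutions or Fredholm theory. It covers all $H_1,H_2\in(1/2,1)$, so the restriction $H_1\le 3/4$ is removed. The same estimate also gives the compactness theorem for covariance operators on which the original proof was based, again without this restriction.
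\end{abstract}

\section{Introduction}

A basic problem in the statistics of random processes is to recover a linear trend observed in Gaussian noise. If the noise is a Wiener process, the maximum likelihood estimator (MLE) of the slope uses only the endpoints of the trajectory. If the noise has memory, the increments must be weighted, and the weight solves an integral equation. For a fractional Brownian motion this equation has an explicit solution \cite{LB,NVV}. For the sum of a Wiener process and a fractional Brownian motion with Hurst index above $1/2$, it is an equation of the second kind \cite{CCK}, whose solvability in $L_2$ follows from positivity.

This paper concerns the model
\begin{equation}\label{eq:model}
X_t=\theta t+B_t,\qquad B_t=B^{H_1}_t+B^{H_2}_t,
\end{equation}
where $B^{H_1}$ and $B^{H_2}$ are independent fractional Brownian motions with known indices $H_1,H_2\in(\frac12,1)$. The equation for the weight is now
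\begin{equation}\label{eq:main}
(\Gamma_{H_1}+\Gamma_{H_2})h_T=\one_{[0,T]},
\qquad
\Gamma_Hf(t)=H(2H-1)\int_0^T|t-s|^{2H-2}f(s)\,ds .
\end{equation}
The operator on the left is compact, so positivity alone does not give a solution in $L_2[0,T]$.

Drift estimation in \eqref{eq:model} was first studied by Mishura \cite{M} and by Mishura and Voronov \cite{MV}. They apply an integral transform to the observations and arrive at a different equation, of the second kind. Mishura, Ralchenko and Shklyar \cite[Theorem~6]{MRS} worked with $X$ itself. For $H_1\in(\frac12,\frac34]$ and $H_2\in(H_1,1)$ they solved \eqref{eq:main} in $L_2[0,T]$, and deduced that the MLE is consistent and is a limit of discrete-time estimators.

Their proof starts from the explicit solution for one fractional Brownian motion and splits $\Gamma_H$ into two Riemann--Liouville integrals. The semigroup property gives an inequality between these integrals, and this is where $H_1\le\frac34$ is needed. A transposition lemma for unbounded operators then leads to the compactness of $\Gamma_{H_1}^{-1}\Gamma_{H_2}$, and the Fredholm alternative is applied \cite[Theorem~8]{MRS}. The recent numerical work \cite{MRY} relies on these results and keeps the restriction on $H_1$. Related equations are treated in \cite{KvM} by Carleman's inversion formula, but the kernel there is one power plus a $W^{2,1}$ function, which excludes \eqref{eq:main}.

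Our proof replaces this chain of steps by one estimate. We add $\varepsilon I$ to the operator in \eqref{eq:main}, which amounts to adding a small Wiener noise, so that a solution $h$ exists. We average $h$ with its translate by $\delta$ and compress the result to $[0,T]$. Compression multiplies the variance by at most $1+\delta/T$. Since $h$ is the optimal weight, averaging cannot have reduced the variance by more than this factor. Integrated over $\delta$, this fact bounds the $L_2$-norm of $h$ uniformly in $\varepsilon$.

Obtaining regularity of a minimizer by comparison with its translates is a known idea. It is Savar\'e's variational form \cite{S} of Nirenberg's difference quotient method, applied to the fractional Laplacian by Borthagaray and Nochetto \cite{BN}. The closest computation known to us is that of Vergara \cite[Proposition~3.1]{V}, who credits the device to White. There a measure minimizing $\int|\xi|^\alpha|\hat\mu(\xi)|^q\,d\xi$, $\alpha\ge0$, is contracted and averaged in order to bound the tail of its Fourier transform. Our contribution is to show that a comparison of this kind solves \eqref{eq:main} and yields both theorems of \cite{MRS} cited above.

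Section~\ref{sec:constr} introduces the estimators. Section~\ref{sec:main} states the main theorem and derives it from the solvability of \eqref{eq:main}. This derivation is standard and follows the general scheme of \cite{AJS,NA}; we include it so that no result of those papers has to be assumed. The solvability is proved in Appendix~\ref{app:eq}. Appendix~\ref{app:op} treats the operator $\Gamma_{H_1}^{-1}\Gamma_{H_2}$ and is not needed for the main theorem.

\section{Construction of the estimators}\label{sec:constr}

\subsection{The covariance operator}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and the norm of the real space $L_2[0,T]$. Its elements are extended by zero to $\R$, and $\hat f(\xi)=\int e^{-i\xi t}f(t)\,dt$. The operator $\Gamma_H$, $\frac12<H<1$, is self-adjoint, and it is bounded by Young's inequality.

For $0<\alpha<2$, a change of variable gives
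\begin{equation}\label{eq:sine}
\int_0^\infty \sin^2\Bigl(\frac{xy}{2}\Bigr)\frac{dy}{y^{1+\alpha}}=d_\alpha|x|^\alpha,
\qquad 0<d_\alpha<\infty .
\end{equation}
This implies the usual spectral formula
\begin{equation}\label{eq:spec}
\langle\Gamma_Hf,f\rangle=c_H\int_\R|\hat f(\xi)|^2\,|\xi|^{1-2H}\,d\xi,
\qquad c_H=\frac1{8d_{2H}} .
\end{equation}
Indeed, both sides equal $(t-s)^{2H}$ for $f=\one_{[s,t]}$, so by polarization they agree on step functions. Both are continuous on $L_2[0,T]$: on the right, use $|\hat f|\le\sqrt T\|f\|$ for $|\xi|\le1$ and Plancherel's theorem for $|\xi|>1$. In particular, $\langle\Gamma_Hf,f\rangle>0$ for $f\ne0$.

A fractional Brownian motion is a centered Gaussian process with $B^H_0=0$ and $\E(B^H_t-B^H_s)^2=|t-s|^{2H}$. Hence the integral $B(f)=\int_0^Tf\,dB$ extends from step functions to $L_2[0,T]$, and
\[
\E B(f)B(g)=\langle\Gamma f,g\rangle,\qquad \Gamma=\Gamma_{H_1}+\Gamma_{H_2}.
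\]
We put $\int_0^Tf\,dX=\theta\int_0^Tf\,dt+B(f)$. This is a function of the observed trajectory. Namely, if $f_n$ are step functions with $\sum_n\|f_n-f\|<\infty$, then for every $\theta$ it is the almost sure limit of the finite sums $\int_0^Tf_n\,dX$.

\subsection{Discrete-time and continuous-time observations}

Suppose that $X$ is observed on a grid $0=t_0<t_1<\dots<t_N$. The vector $\Delta X$ of its increments has the law $\mathcal N(\theta z,\Sigma)$, where $z_k=t_k-t_{k-1}$, and $\Sigma$ is nonsingular by \eqref{eq:spec}. The MLE is therefore
\begin{equation}\label{eq:discr}
\hat\theta^{(N)}=\frac{z^\top\Sigma^{-1}\Delta X}{z^\top\Sigma^{-1}z}.
\end{equation}
If $X$ is observed on $[0,T]$ and $h_T\in L_2[0,T]$ solves \eqref{eq:main}, we set
\begin{equation}\label{eq:cont}
\hat\theta_T=\frac1{J_T}\int_0^Th_T\,dX,
\qquad
J_T=\int_0^Th_T\,dt=\langle\Gamma h_T,h_T\rangle>0 .
\end{equation}
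Each $\hat\theta_T$ is defined up to a null set. For almost sure statements as $T\to\infty$ we take, as usual, a separable version of the process $(\hat\theta_T)_{T>0}$.

\section{Properties of the estimators}\label{sec:main}

\begin{theorem}\label{th:main}
Let $H_1,H_2\in(\frac12,1)$. For every $T>0$, equation \eqref{eq:main} has a unique solution $h_T\in L_2[0,T]$, and the following statements hold.
\begin{enumerate}
\item The law of $(X_t)_{t\le T}$ has the density
\[
L(\theta)=\exp\Bigl\{\theta\int_0^Th_T\,dX-\frac{\theta^2}{2}J_T\Bigr\}
\]
with respect to its law for $\theta=0$. The MLE is $\hat\theta_T$, and its distribution is $\mathcal N(\theta,1/J_T)$.
\item As $T\to\infty$, $\hat\theta_T\to\theta$ in mean square and almost surely.
\item For fixed $T$ and $t_k=kT/N$, we have $\hat\theta^{(N)}\to\hat\theta_T$ in mean square as $N\to\infty$, and $\hat\theta^{(2^n)}\to\hat\theta_T$ almost surely as $n\to\infty$.
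\end{enumerate}
\end{theorem}

\begin{proof}
The existence and uniqueness of $h_T$ is Corollary~\ref{cor:one} in Appendix~\ref{app:eq}.

\emph{Likelihood function.}
By \eqref{eq:main}, $\E B(h_T)B_t=t$ for $t\le T$, and $\E B(h_T)^2=J_T$. Thus, for every finite sum $Z=\sum a_kB_{s_k}$ with $s_k\le T$,
\[
\E\exp\Bigl\{iZ+\theta B(h_T)-\frac{\theta^2}2J_T\Bigr\}
=\exp\Bigl\{i\theta\sum a_ks_k-\frac12\E Z^2\Bigr\}
=\E\exp\Bigl\{i\sum a_kX_{s_k}\Bigr\}.
\]
So $L(\theta)$ is the stated density. It is maximal at $\hat\theta_T=\theta+B(h_T)/J_T$, and statement~1 follows.

\emph{Covariance of the errors.}
Let $V$ be either $L_2[0,T]$ or the space of step functions on a grid. Call $f\in V$ a weight if $\int f\,dt=1$. The error of the corresponding estimator is $e_V=B(w_V)$, where the weight $w_V$ is $h_T/J_T$ in the first case and has the vector of values $\Sigma^{-1}z/(z^\top\Sigma^{-1}z)$ in the second. The covariance $\E e_VB(f)$ is the same for all weights $f\in V$, namely $1/J_T$ or $1/(z^\top\Sigma^{-1}z)$. It therefore equals $\sigma_V^2:=\E e_V^2$, and
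\begin{equation}\label{eq:pyth}
\E B(f)^2-\sigma_V^2=\E\bigl(B(f)-e_V\bigr)^2\ge0
\qquad\text{for all weights } f\in V .
\end{equation}
If $U\subset V$ are two such spaces, the choice $f=w_U$ gives $\E e_Ue_V=\sigma_V^2=\min(\sigma_U^2,\sigma_V^2)$. Hence, along any increasing family of spaces, the Gaussian family $(e_V)$ has the same finite-dimensional distributions as $(W(\sigma_V^2))$, where $W$ is a Wiener process.

\emph{Consistency.}
Write $e_T$, $w_T$, $\sigma_T$ when $V=L_2[0,T]$. Taking $f=T^{-1}\one_{[0,T]}$ in \eqref{eq:pyth}, we get
\[
\sigma_T^2\le T^{2H_1-2}+T^{2H_2-2}\to0,\qquad T\to\infty .
\]
This is mean-square consistency. Moreover, $W(\sigma_T^2)\to0$ almost surely. So $e_T\to0$ almost surely along any fixed countable set of values of $T$, and separability gives statement~2.

\emph{Discrete approximation.}
Let $U_N$ be the space of step functions on the grid $kT/N$. Let $f_N\in U_N$ be obtained by averaging $w_T$ over each cell. Then $f_N$ is a weight and $\|f_N-w_T\|\to0$. Three applications of \eqref{eq:pyth} give
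\[
\E\bigl(\hat\theta^{(N)}-\hat\theta_T\bigr)^2
=\sigma_{U_N}^2-\sigma_T^2
\le\E B(f_N)^2-\sigma_T^2
=\E B(f_N-w_T)^2\to0 .
\]
The spaces $U_{2^n}$ increase, so the corresponding errors are distributed as the values of $W$ along a nonincreasing sequence. They therefore converge almost surely, and the limit must be $e_T$.
\end{proof}

\begin{remark}
Let $t_1<t_2<\cdots$ be a fixed sequence tending to infinity. The consistency argument, with the weights $t_N^{-1}\one_{[0,t_N]}$, also shows that $\hat\theta^{(N)}\to\theta$ in mean square and almost surely; compare \cite[Theorem~5]{MRS}.
\end{remark}

\appendix

\section{Integral equation with two power kernels}\label{app:eq}

Theorem~\ref{th:main} needs only a constant right-hand side. A general one adds a single term to the computation and will be used in Appendix~\ref{app:op}. For $g\in L_2[0,T]$ and $\delta>0$, put
\[
\rho=1+\frac\delta T,\qquad
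A_\delta g(s)=\frac12\,g\Bigl(\frac s\rho\Bigr)+\frac12\,g\Bigl(\frac{s+\delta}\rho\Bigr),\quad s\in[0,T],
\]
and define
\begin{equation}\label{eq:M}
M(g)=\int_0^\infty\frac{\delta\|g\|+2T\|g-A_\delta g\|}{T+\delta}\,\frac{d\delta}{\delta^{2H_1}} .
\end{equation}

\begin{theorem}\label{th:solve}
Let $H_1,H_2\in(\frac12,1)$, $\kappa\ge0$ and $R=\Gamma_{H_1}+\kappa\Gamma_{H_2}$. If $M(g)<\infty$, then the equation $Rh=g$ has a unique solution in $L_2[0,T]$. It satisfies $\|h\|\le CM(g)$, where $C$ depends only on $H_1$.
\end{theorem}

\begin{proof}
By \eqref{eq:spec}, $R$ is positive and injective. This gives uniqueness, and it allows us to define $h=h_\varepsilon=(\varepsilon I+R)^{-1}g$ for $\varepsilon>0$. Consider the quadratic form
\[
Q(f)=\langle(\varepsilon I+R)f,f\rangle=\int_\R|\hat f(\xi)|^2m(\xi)\,d\xi,
\]
where
\[
m(\xi)=\frac{\varepsilon}{2\pi}+c_{H_1}|\xi|^{1-2H_1}+\kappa c_{H_2}|\xi|^{1-2H_2}.
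\]
Note that $Q(h)=\langle g,h\rangle$ and that $m$ decreases in $|\xi|$.

Fix $\delta>0$ and take the test function
\[
v(t)=\frac\rho2\bigl(h(\rho t)+h(\rho t-\delta)\bigr).
\]
It vanishes outside $[0,T]$, because $\rho T=T+\delta$. Changes of variable give $\langle g,v\rangle=\langle A_\delta g,h\rangle$ and $\hat v(\rho\xi)=\frac12(1+e^{-i\delta\xi})\hat h(\xi)$. Since $m(\rho\xi)\le m(\xi)$,
\[
Q(v)=\rho\int_\R\cos^2\Bigl(\frac{\delta\xi}2\Bigr)|\hat h(\xi)|^2m(\rho\xi)\,d\xi
\le\rho\bigl(Q(h)-D(\delta)\bigr),
\]
where
\[
D(\delta)=\int_\R\sin^2\Bigl(\frac{\delta\xi}2\Bigr)|\hat h(\xi)|^2m(\xi)\,d\xi .
\]
Consequently,
\[
0\le Q(v-h)=Q(v)-2\langle g,v\rangle+\langle g,h\rangle
\le(\rho-1)\langle g,h\rangle+2\langle g-A_\delta g,h\rangle-\rho D(\delta),
\]
and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:key}
D(\delta)\le\frac{\delta\|g\|+2T\|g-A_\delta g\|}{T+\delta}\,\|h\| .
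\end{equation}

Integrate \eqref{eq:key} against $\delta^{-2H_1}d\delta$. By Tonelli's theorem, \eqref{eq:sine} and Plancherel's theorem,
\[
M(g)\,\|h\|
\ge d_{2H_1-1}\int_\R|\hat h(\xi)|^2\,|\xi|^{2H_1-1}m(\xi)\,d\xi
\ge2\pi c_{H_1}d_{2H_1-1}\|h\|^2 .
\]
Thus $\|h_\varepsilon\|\le CM(g)$ for all $\varepsilon>0$. Along some sequence $\varepsilon\to0$, the functions $h_\varepsilon$ converge weakly to a function $h_0$ satisfying the same bound. Passing to the limit in $\varepsilon h_\varepsilon+Rh_\varepsilon=g$ gives $Rh_0=g$.
\end{proof}

\begin{corollary}\label{cor:one}
For all $H_1,H_2\in(\frac12,1)$ and $T>0$, equation \eqref{eq:main} has a unique solution in $L_2[0,T]$.
\end{corollary}

\begin{proof}
Take $\kappa=1$ and $g=\one_{[0,T]}$. Then $A_\delta g=g$, and
\[
M(g)=\sqrt T\int_0^\infty\frac{\delta^{1-2H_1}}{T+\delta}\,d\delta<\infty,
\]
because $-1<1-2H_1<0$.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

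\begin{remark}
The estimate used only that $m$ decreases in $|\xi|$ and that $m(\xi)\ge c_{H_1}|\xi|^{1-2H_1}$. Hence Theorem~\ref{th:main} holds, with the same proof, for any finite sum of independent fractional Brownian motions with indices in $(\frac12,1)$.
\end{remark}

\section{Compactness and invertibility}\label{app:op}

For $H_1\le\frac34$ the next statement is \cite[Theorem~8]{MRS}. We deduce it from Theorem~\ref{th:solve} with $\kappa=0$.

\begin{theorem}\label{th:op}
Let $\frac12<H_1<H_2<1$. Then $K=\Gamma_{H_1}^{-1}\Gamma_{H_2}$ is defined on all of $L_2[0,T]$ and is compact, and $I+K$ has a bounded inverse.
\end{theorem}

\begin{proof}
Put $k(x)=H_2(2H_2-1)|x|^{2H_2-2}$ and $\psi_\delta(x)=k(x)-k(|x|+\delta)\ge0$. Since $k$ decreases to zero in $|x|$,
\[
\int_\R\psi_\delta\,dx=2\int_0^\delta k\,dx=2H_2\delta^{2H_2-1},
\]
and $|k(x)-k(y)|\le\psi_\delta(x)+\psi_\delta(y)$ for nonzero $x,y$ with $|x-y|\le\delta$.

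Let $f\in L_2[0,T]$, $g=\Gamma_{H_2}f$, and let $G$ be the restriction of $\psi_\delta*|f|$ to $[0,T]$. For $s\in[0,T]$, the points $s/\rho$ and $(s+\delta)/\rho$ lie within distance $\delta$ of $s$. Hence $|g-A_\delta g|\le G+A_\delta G$ almost everywhere. Using $\|A_\delta\|\le\sqrt\rho$ and Young's inequality, we obtain
\[
\frac{T}{T+\delta}\,\|g-A_\delta g\|
\le\frac{1+\sqrt\rho}{\rho}\min\bigl(\|g\|,\|G\|\bigr)
\le C_1\min\bigl(1,\delta^{2H_2-1}\bigr)\|f\| .
\]
The term $\delta\|g\|/(T+\delta)$ satisfies a bound of the same form. So the integrand in \eqref{eq:M} is at most
\begin{equation}\label{eq:dom}
C_2\min\bigl(1,\delta^{2H_2-1}\bigr)\,\delta^{-2H_1}\|f\|,
\end{equation}
where $C_1$ and $C_2$ depend only on $H_2$ and $T$. This function is integrable over $(0,\infty)$, since $H_2>H_1>\frac12$. By Theorem~\ref{th:solve}, $Kf$ is defined and $\|Kf\|\le CM(\Gamma_{H_2}f)$. In particular, $K$ is bounded.

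The operator $\Gamma_{H_2}$ is compact: by Young's inequality, it is the norm limit of the Hilbert--Schmidt operators with kernels $\min(k(t-s),n)$. If $f_n\to0$ weakly, then the norms $\|f_n\|$ are bounded and $\|\Gamma_{H_2}f_n\|\to0$. The integrand of $M(\Gamma_{H_2}f_n)$ then tends to zero for each $\delta$. By \eqref{eq:dom} and dominated convergence, $\|Kf_n\|\to0$. Thus $K$ is compact.

Finally, $(I+K)f=0$ implies $(\Gamma_{H_1}+\Gamma_{H_2})f=0$, so $f=0$ by \eqref{eq:spec}. By the Fredholm alternative, $I+K$ has a bounded inverse.
\end{proof}

\end{document}
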